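# Missing covariates can correct for nonignorable missing outcomes in randomized experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment with missing outcomes usually assumes that the outcomes are missing at random given the baseline record. We instead let the outcomes and their missingness depend on a latent trait that also affects which of $K$ baseline covariates are missing. The trait may be continuous, the response probabilities and outcome means are unknown analytic functions of it, and an unknown minority of the missingness indicators may violate the model arbitrarily. Adjusting for the indicators can leave a bias of order $1/K$. We show that using half of them as instruments for the other half gives an error of order $N^{-1/2}+\exp(-cK)$ with $N$ units. When $K$ exceeds a constant multiple of $\log N$ and the invalid fraction vanishes, the estimator is asymptotically normal and attains the efficiency bound of an analyst who observes the trait. Lower bounds show that order $\log N$ indicators, a valid majority, and some smoothness of the outcome model are all necessary.

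## 1. Adjustment with missing outcomes and covariates: a review and open questions

Randomization balances the units assigned to two treatments, but not the units whose outcomes are eventually recorded. Take $N$ independent and identically distributed units. Unit $i$ has treatment $Z_i\in\{0,1\}$, potential outcomes $Y_i(1),Y_i(0)\in[0,1]$, and outcome $Y_i=Y_i(Z_i)$, which is observed if and only if $R_i^Y=1$. The assignment probabilities $e_1=e$ and $e_0=1-e$ are known and positive. The target is $\tau=\mu_1-\mu_0$, where $\mu_z=E\{Y_i(z)\}$.

Each unit also has fully observed covariates $x_i\in[0,1]^J$ and $K$ partially observed covariates $w_i$. Let $R^w_{ik}=1$ if the $k$th of these is observed and $R^w_{ik}=0$ otherwise. The missingness indicator method adjusts for the vector $x_i^{\rm mim}$ that collects $x_i$, the zero-imputed $w_i$, and $R_i^w$ (Zhao and Ding, 2024).

Zhao, Ding and Li (2024) combined this method with inverse probability of observation weighting. They showed that propensity score weighting retains its guaranteed efficiency gain, whereas the regression of Lin (2013) does not. Their theory allows the covariates to be missing not at random, but requires the outcomes to be missing at random given $(x_i^{\rm mim},Z_i)$.

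That asymmetry is hard to defend when a trait such as frailty or disengagement causes both kinds of missingness. In one of their simulations, a latent class drives the covariates, their missingness and the outcomes. If it also drove dropout directly, their assumption would fail. Yet the indicators $R_i^w$ would then be repeated measurements of the very trait that causes the bias.

Three lines of work use measurements of this kind.

First, shared parameter and item response models link nonresponse to a latent trait (Wu and Carroll, 1988; Holman and Glas, 2005; Matei and Ranalli, 2015). The idea of learning the trait from item nonresponse comes from this literature, which uses parametric response curves.

Second, proximal inference uses two proxies and leaves their distributions unspecified (Miao et al., 2018; Kallus et al., 2021; Cui et al., 2024). Park et al. (2026) apply it to missing outcomes, and Saha et al. (2026) treat categorical confounders. These methods need completeness, rank conditions or exact bridge functions. Finitely many binary proxies of a continuous trait do not supply them in general, and $\tau$ is then not even identified.

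Third, nonlinear factor methods estimate each unit's latent outcome mean and propensity score, and insert them in a doubly robust formula (Feng, 2020; Deaner et al., 2026). They allow a continuous trait and unknown, finitely smooth curves, and they can attain oracle efficiency. Their argument needs the product of two estimation errors to be $o(N^{-1/2})$. A unit's trait cannot be estimated more accurately than order $K^{-1/2}$, however smooth the curves are, so this route needs $K\gg N^{1/2}$.

This leaves four questions.

1. How much bias remains after adjusting for the indicators?
2. How many indicators does root-$N$ inference need when their response curves are unknown?
3. How much efficiency is lost by not observing the trait?
4. What if some indicators are invalid and we do not know which?

Section 2 states the model and answers the first question. Section 3 answers the others for analytic curves. Sections 4 and 5 give lower bounds. Table 1 summarizes the comparison, and the Supplementary Material contains the proofs.

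**Table 1.** Approaches to a latent cause of missing outcomes.

| Approach | Response curves | Requirement for root-$N$ estimation |
|---|---|---|
| Adjustment for the indicators | unknown | $K\gg N^{1/2}$ |
| Latent trait likelihood | parametric | correct specification |
| Proximal inference | unknown | exact bridge functions |
| Estimation of each unit's trait | unknown, finitely smooth | $K\gg N^{1/2}$ |
| Algorithm 1 below | unknown, analytic, a minority invalid | $K\ge C\log N$ |

## 2. Covariate adjustment with a latent cause of missingness

### 2.1. The model

Let $\xi_i\in Q=[0,1]^d$ be a baseline trait. Its first $J$ coordinates are $x_i$, and the others are unobserved. Throughout, randomization means that $Z_i$ is independent of $\{Y_i(1),Y_i(0),\xi_i,w_i,R_i^w\}$. For $u\in Q$, define
$$
m_z(u)=E\{Y_i(z)\mid \xi_i=u\},\qquad p_z(u)=\mathbb P(R_i^Y=1\mid \xi_i=u,Z_i=z),\qquad \pi_k(u)=\mathbb P(R^w_{ik}=1\mid\xi_i=u).
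$$
Let $K$ be even, and divide $\{1,\dots,K\}$ in advance into halves $H_1$ and $H_2$. Fix a constant $M\ge1$, and let $t\ge0$ be a known bound on the number of invalid indicators in each half.

**Assumption 1.** There is an unknown set $I$ of *invalid* indices, with at most $t$ in each half. The remaining *valid* indices are partitioned into unknown blocks, each lying in one half and having at most $M$ elements. Given $(\xi_i,Z_i)$, the variables $Y_i$, $R_i^Y$ and the block subvectors of $R_i^w$ are mutually independent.

The outcome is thus missing at random only given the unobserved $\xi_i$. Blocks allow for covariates that go missing together, such as a laboratory panel. Invalid indicators may be associated in any way with the outcome, with dropout, and with the other indicators. Any fixed number of bounded entries of $x_i^{\rm mim}$ that affect both the outcome and dropout can be moved into $x_i$. The assumption does exclude dropout that depends on the outcome beyond $\xi_i$.

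Call a function on $Q$ *regular* if it extends to a holomorphic function bounded by $M$ on $\Omega=\{u\in\mathbb C^d:\operatorname{dist}(u,Q)<1/M\}$.

**Assumption 2.** The functions $m_z$ and $1/p_z$ are regular for $z=0,1$. So is the probability, given $\xi_i=u$, of each missingness pattern of each block.

For a suitable $M$, this covers logistic and probit curves with polynomial predictors of bounded degree and coefficients. The link need not be known and may differ across covariates.

**Assumption 3.** Let $j\in\{1,2\}$, and let $A\subset H_j$ consist of valid indices with $|H_j\setminus A|\le 2t$. For all $u,u'\in Q$, with first $J$ coordinates $x,x'$,
$$
|x-x'|^2+E\Bigg[\Big\{\frac1K\sum_{k\in A}\big(\pi_k(u)-\pi_k(u')\big)\pi_k(\xi_i)\Big\}^2\Bigg]\ge \frac{|u-u'|^2}{M^2}.
$$

Assumption 3 says that the valid indicators distinguish values of the trait. The expectation is a mean-square version of the pseudo-distance of Zhang et al. (2017), also used by Deaner et al. (2026). Given Assumption 2, it holds for a large enough $M$ in either of two cases.

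*Case (a).* There is one latent coordinate, the valid curves and their slopes in that coordinate are bounded below by a positive constant, and $t\le(1-\delta)K/4$ for a fixed $\delta>0$. If $|x-x'|$ is small relative to $|u-u'|$, all the summands have the same sign and order $|u-u'|$. Otherwise the first term suffices. Here the law of $\xi_i$ is arbitrary, and any fixed fraction below one half of each $H_j$ may be invalid.

*Case (b).* We have $J=0$, the density of $\xi_i$ is bounded below, and $K^{-1}\sum_{k\in A}\{\pi_k(u)-\pi_k(u')\}^2\ge c|u-u'|^2$ for the sets $A$ above. Divide the expression in braces by $|u-u'|$ and view it as a function of $\xi_i$. It has bounded $C^2$ norm and, by the mean value theorem, a gradient of norm at least $c$ somewhere. By the Arzelà–Ascoli theorem, such functions have $L^2$ norms bounded away from zero. This case allows multivariate traits and loadings of unknown sign.

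### 2.2. The bias left by adjusting for the indicators

Methods that treat the outcomes as missing at random given $x_i^{\rm mim}$ target
$$
\tau_{\rm mar}=E\{E(Y_i\mid x_i^{\rm mim},Z_i=1,R_i^Y=1)-E(Y_i\mid x_i^{\rm mim},Z_i=0,R_i^Y=1)\}.
$$
The following example serves for all our negative results.

**Example 1.** Let $J=0$, $d=1$ and $\alpha_i=(1+2\xi_i)/4$. Given $\xi_i$, the indicators are independent Bernoulli$(\alpha_i)$ and all are valid. The covariate values are independent noise, the outcomes are binary, and $p_0=m_0=1/2$. The law of $\alpha_i$ and the functions $p_1,m_1$ remain to be chosen. Assumption 3 holds whenever $t\le K/5$ and $M\ge80$.

**Proposition 1.** In Example 1, let $\alpha_i$ be uniform on $[1/4,3/4]$ and $p_1=m_1=\alpha$. Then $\tau_{\rm mar}-\tau\ge 1/(8K+240)$.

The source of the bias is measurement error in the trait, so more flexible working models do not remove it. It is negligible relative to the standard error only if $K\gg N^{1/2}$.

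## 3. Missingness indicators as instruments for one another

### 3.1. Overview and proposed estimator

Given the trait, the measurement errors in the two halves are independent. One half can therefore serve as an instrument for the other. We summarize each half by principal component scores, and use one set of scores to predict the outcome and the other to weight the respondents.

The procedure has two tuning constants, a number of components $q$ and a radius $\Lambda$. Put $n=J+q$. Let $\mathcal H$ be the Sobolev space of order $n+4$ on $\mathbb R^n$, and let $\mathcal F$ be its closed ball of radius $\Lambda$. Write $T_{iz}=1(Z_i=z)R_i^Y/e_z$. Call $(A,B)$ an *admissible pair* if $A\subset H_1$ and $B\subset H_2$ each omit at most $2t$ indices of their half.

**Algorithm 1.**

(i) Compute $\hat\Gamma=(NK)^{-1}\sum_i R_i^w(R_i^w)^{\rm T}$. For a set $A$, let $\hat\Gamma_A$ be $\hat\Gamma$ with the entries outside $A\times A$ set to zero. Let the rows of $W_A$ be its $q$ leading unit eigenvectors, each multiplied by its eigenvalue, with zero rows added if $q>K$. Form the scores
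$$S_{iA}=(x_i,\;K^{-1/2}W_AR_i^w)\in\mathbb R^n .$$

(ii) For each admissible pair and each $z$, compute
$$
\hat\mu_z(A,B)=\min_{h\in\mathcal F}\max_{g\in\mathcal F}\frac1N\sum_{i=1}^N\psi_{iz}(g,h),\qquad 
\psi_{iz}(g,h)=h(S_{iA})+T_{iz}\,g(S_{iB})\{Y_i-h(S_{iA})\},
$$
together with a saddle point $(\hat g_z,\hat h_z)$. Let $\hat\tau(A,B)=\hat\mu_1(A,B)-\hat\mu_0(A,B)$. Let $\hat v(A,B)$ be the empirical variance of $\psi_{i1}(\hat g_1,\hat h_1)-\psi_{i0}(\hat g_0,\hat h_0)$.

(iii) For each candidate set $I'$ with at most $t$ indices in each half, find the shortest interval that contains $\hat\tau(A,B)$ for all admissible pairs disjoint from $I'$. Let $\hat\tau$ be the midpoint of the shortest of these intervals. Obtain $\hat v$ from the $\hat v(A,B)$ by the same rule.

The space $\mathcal H$ has a reproducing kernel, and the objective in step (ii) is affine in each argument. Step (ii) therefore reduces to a finite-dimensional second-order cone program, and a saddle point exists by the minimax theorem. When $t=0$ there is one admissible pair. In general there are at most $2^K$ pairs and $2^K$ candidates, which is polynomial in $N$ when $K=O(\log N)$.

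Several ingredients are borrowed. The function $\psi_{iz}$ is the proximal doubly robust score of Cui et al. (2024). Kallus et al. (2021) and Ghassami et al. (2022) fit such scores by kernel minimax methods, and Jiang and Huang (2020) bracket a target by minimax values. Step (iii) is in the spirit of the majority rule for invalid instruments (Kang et al., 2016); see Jung (2026) for a voting rule for proxies.

### 3.2. Justification of the estimator in Algorithm 1

Our main result is a finite-sample bound.

**Theorem 1.** Fix $d$, $M$ and $e$. There is a $q_0$, and for each $q\ge q_0$ a $\Lambda_0$, such that the following holds for every $\Lambda\ge\Lambda_0$. Under Assumptions 1–3, for all $N$, $K$ and $t$,
$$
E|\hat\tau-\tau|\le C\{N^{-1/2}+\exp(-cK)\},
$$
where $C,c>0$ depend only on $(d,M,e,q,\Lambda)$.

Root-$N$ estimation is thus possible with $K$ of order $\log N$. In that regime, each unit's trait is known only to accuracy $(\log N)^{-1/2}$. The bound does not require the invalid indicators to be detectably invalid.

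The main new step is Lemma S3. It shows that every regular function of the trait equals, up to $C\exp(-cK)$, the conditional mean of a smooth function of the scores. The Sobolev norm of that function is bounded uniformly in $K$, so removing the bias costs only a bounded variance. The function depends on the unknown response curves, but Algorithm 1 needs only its existence.

Related constructions are known for specified normal or binomial noise (Stefanski, 1989; Jiao and Han, 2020). Rapidly shrinking identified sets and biases also arise in panel models with a specified likelihood (Chernozhukov et al., 2013; Dhaene and Weidner, 2023). Here the noise law is unknown and all its cumulants vary with the trait.

For inference, define
$$
\phi_{iz}=m_z(\xi_i)+\frac{T_{iz}\{Y_i-m_z(\xi_i)\}}{p_z(\xi_i)},\qquad \phi_i=\phi_{i1}-\phi_{i0},
$$
$$
v^*=\operatorname{var}(\phi_i)=\operatorname{var}\{m_1(\xi_i)-m_0(\xi_i)\}+\sum_{z=0,1}E\left[\frac{\operatorname{var}\{Y_i(z)\mid\xi_i\}}{e_z\,p_z(\xi_i)}\right].
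$$
This is the nonparametric efficiency bound for an analyst who observes $(\xi_i,Z_i,R_i^Y,R_i^YY_i)$ (Robins et al., 1994; Hahn, 1998).

**Theorem 2.** Fix the constants as in Theorem 1. Consider any sequence of distributions satisfying Assumptions 1–3 with $N\to\infty$, $K\ge c^{-1}\log N$ and $t/K\to0$. Then
$$
\hat\tau=\frac1N\sum_{i=1}^N\phi_i+o_{\mathbb P}(N^{-1/2}),\qquad \hat v=v^*+o_{\mathbb P}(1).
$$
If $v^*$ is bounded away from zero, then $(N/\hat v)^{1/2}(\hat\tau-\tau)\to\mathcal N(0,1)$ in distribution.

Theorem 2 has two consequences. First, not observing the trait costs nothing to first order. The theorem holds along every sequence, so Wald intervals are uniformly valid despite the selection in step (iii).

Second, the protection is free when dropout is in fact ignorable. Suppose that $p_z$ depends only on $x_i$ and follows the logistic model of Zhao, Ding and Li (2024). Apply any of their three estimators with $x_i$ and a fixed set of valid indicators as covariates. Its influence function is $\phi_i-\tau$ plus a function of $\xi_i$, $Z_i$, $R_i^Y$ and those indicators that has mean zero given $\xi_i$. By Assumption 1 the two terms are uncorrelated. Hence $v^*$ is at most each of the three asymptotic variances.

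## 4. The number and validity of the indicators

The logarithmic order and the majority condition cannot be improved.

**Theorem 3.** Let $J=0$, $d=1$ and $M\ge80$.

(i) Let $t\le K/5$. For every estimator $\tilde\tau$, some distribution satisfying Assumptions 1–3 has
$$E|\tilde\tau-\tau|\ge c'(N^{-1/2}+11^{-K}),$$
where $c'>0$ is an absolute constant.

(ii) Let $t=K/4$ be an integer. There are two distributions satisfying Assumptions 1 and 2, with $\pi_k(u)=(1+2u)/4$ for every valid $k$, that give the same law of the observed data and values of $\tau$ that differ by $1/24$.

In the setting of part (i), Theorems 1 and 3 determine the minimax risk up to constant factors and the constant in the exponent. The root-$N$ rate is impossible when $K$ is a small multiple of $\log N$, and attainable when $K$ is a large multiple. The lower bound holds even if the curves $\pi_k$ are known.

Part (ii) and case (a) of Section 2.1 show that the largest tolerable fraction of invalid indicators is one half. Any fixed smaller fraction leaves the form of the rate unchanged.

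## 5. Further discussion of the outcome model

When outcomes are missing at random, a correct missingness model makes an outcome model unnecessary. That is no longer so when the cause of missingness is latent.

**Proposition 2.** In Example 1, let $1/p_1$ be regular with $M\ge 80$, but let $m_1$ be any function with values in $[0,1]$. For every estimator $\tilde\tau$, some such distribution has $E|\tilde\tau-\tau|\ge (NK)^{-1/4}/32$.

If the outcome mean and the law of the trait are both unrestricted, root-$N$ estimation therefore needs $K$ of order at least $N$.

Our results have three limitations. The constants in the exponents of Theorems 1 and 3 do not match. The tuning constants must exceed thresholds that depend on $(d,M)$, and we give no data-driven choice. Finally, the constants in the proofs are large, and we have not studied how many indicators are needed at the sample sizes of typical trials.

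---

# Supplementary Material

Section S1 proves five lemmas, Section S2 proves Theorems 1 and 2, and Section S3 proves the negative results.

We drop the unit index and write $R=R^w$. An admissible pair is *valid* if it is disjoint from $I$, and its two members are *valid sets*. Expectations of fitted functions are over a new unit, with the functions and the matrices $W_A$ held fixed. Put $\Gamma=E(\hat\Gamma)$. Since $\|RR^{\rm T}/K\|_F\le1$,
$$
E\|\hat\Gamma-\Gamma\|_F^2\le 1/N. \tag{S1}
$$
Constants never depend on $N$, $K$, $t$, the pair or the distribution. In Lemmas S1–S5 they also do not depend on $\Lambda$.

## S1. Lemmas

The matrix $\hat\Gamma_A$ is positive semidefinite, has trace at most one, and has entries in $[0,1/K]$. Each row of $W_A$ is $\hat\Gamma_A$ applied to a unit vector, or is zero. Hence $\|W_A\|_{\rm op}\le1$, the entries of $W_A$ are at most $K^{-1/2}$ in absolute value, and its columns outside $A$ vanish. In particular $S_A\in[-1,1]^n$.

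For a valid set $A$, let $\sigma_A(u)=E(S_A\mid\xi=u)$. Each valid $\pi_k$ is holomorphic and bounded by $2^MM$ on $\Omega$. So $\sigma_A$ is holomorphic and bounded there. By Cauchy's estimates, the derivatives of $\pi_k$ and $\sigma_A$ of any fixed order are bounded within distance $1/(2M)$ of $Q$.

**Lemma S1.** There are $q_0,c_0,c_1>0$, depending only on $(d,M)$, with the following property. If $q\ge q_0$, then on the event $\mathcal E=\{\|\hat\Gamma-\Gamma\|_F\le c_0\}$, every valid set $A$ satisfies
$$|\sigma_A(u)-\sigma_A(u')|\ge c_1|u-u'|\qquad(u,u'\in Q).$$

*Proof.* The claim is immediate if $|x-x'|^2\ge|u-u'|^2/(2M^2)$. Otherwise, let $y_k=K^{-1/2}\{\pi_k(u)-\pi_k(u')\}$ for $k\in A$, and $y_k=0$ elsewhere. Then $|y|\le C_1|u-u'|$. Jensen's inequality and Assumption 3 give $y^{\rm T}\Gamma y\ge|u-u'|^2/(2M^2)$.

All eigenvalues of $\hat\Gamma_A$ after the $q$th are at most $1/q$. The spectral decomposition and the Cauchy–Schwarz inequality therefore give
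$$
y^{\rm T}\Gamma y-c_0|y|^2\le y^{\rm T}\hat\Gamma_Ay\le |y|\,|W_Ay|+|y|^2/q .
$$
With $c_0=1/q_0=1/(8M^2C_1^2)$, we obtain $|W_Ay|\ge|u-u'|/(4M^2C_1)$. The vector $W_Ay$ consists of the last $q$ coordinates of $\sigma_A(u)-\sigma_A(u')$. ∎

For $\Theta\subset\mathbb R^n$, let $\Theta^\rho$ be its open $\rho$-neighbourhood in $\mathbb C^n$ under the maximum norm.

**Lemma S2.** Suppose that $\sigma=\sigma_A$ satisfies the conclusion of Lemma S1, and put $\Theta=\sigma(Q)$. For a constant $\rho\in(0,1]$, there is a holomorphic map $\iota:\Theta^\rho\to\Omega$ with $\iota\{\sigma(u)\}=u$ on $Q$.

*Proof.* Let $F(u,\theta)=\sigma'(u)^{\rm T}\{\sigma(u)-\theta\}$, where $\sigma'$ is the Jacobian and the transpose involves no conjugation. Fix $u_0\in Q$. At $(u_0,\sigma(u_0))$, $F$ vanishes, and its derivative in $u$ is the real matrix $V_0=\sigma'(u_0)^{\rm T}\sigma'(u_0)$. The eigenvalues of $V_0$ are at least $c_1^2$.

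By the derivative bounds, there is a constant $\rho'\le1/(2M)$ such that $u\mapsto u-V_0^{-1}F(u,\theta)$ is $1/2$-Lipschitz on the complex ball $|u-u_0|\le\rho'$ whenever $|\theta-\sigma(u_0)|_\infty\le\rho'$. This map moves $u_0$ by at most $C|\theta-\sigma(u_0)|_\infty$.

So for small $\rho$ and $|\theta-\sigma(u_0)|_\infty<\rho$, the function $F(\cdot,\theta)$ has a unique zero in the ball. The zero lies within $2C\rho$ of $u_0$ and equals $u_0$ when $\theta=\sigma(u_0)$. It is holomorphic in $\theta$, being a uniform limit of the iterates.

If $\theta$ is also within $\rho$ of $\sigma(u_1)$, then $|u_1-u_0|\le2\sqrt n\rho/c_1$. For small $\rho$, the zero constructed from $u_1$ lies in the ball about $u_0$, so the two zeros coincide. These local maps define $\iota$. ∎

The next lemma is the key step. It combines a division argument with the cumulant form of Stein's identity (Barbour, 1986). The use of Cauchy estimates on slowly shrinking domains is familiar from averaging theory (Neishtadt, 1984).

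**Lemma S3.** Let $\Theta\subset[-1,1]^n$ be compact, $\rho\in(0,1]$ and $M_1\ge1$. For each $\theta\in\Theta$, let $S$ be a bounded random vector with mean $\theta$ under $E_\theta$. Suppose that

(a) for each multi-index $a$ with $|a|\ge2$, the cumulant $\kappa_a(\theta)$ extends holomorphically to $\Theta^\rho$, with $|\kappa_a|\le a!\,M_1^{|a|}K^{1-|a|}$;

(b) $E_\theta|S-\theta|_\infty^k\le\{M_1(k/K)^{1/2}\}^k$ for all integers $k\ge1$.

Let $f$ be holomorphic and bounded by one on $\Theta^\rho$, and real on $\Theta$. Then there is a real $g\in\mathcal H$ with
$$
\|g\|_{\mathcal H}\le C,\qquad \sup_{\theta\in\Theta}|E_\theta g(S)-f(\theta)|\le C\exp(-cK),
$$
where $C,c>0$ depend only on $(n,\rho,M_1)$.

*Proof.* Let $L=\lfloor\epsilon K\rfloor$ for a small constant $\epsilon$ chosen below. If $L=0$, take $g=0$ and enlarge $C$. Now suppose that $L\ge1$.

**Step 1: division.** For $0\le l\le L$, put $\rho_l=\rho/2-l\rho/(4L)\ge\rho/4$ and
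$$
\mathcal U_l=\{(\theta,s)\in\mathbb C^{2n}: s\in\Theta^{\rho_l},\ |\theta-s|_\infty<\rho_l\}.
$$
On these domains $\theta\in\Theta^\rho$. Let $\|\cdot\|_l$ be the supremum norm on $\mathcal U_l$.

Let $\theta^{(j)}$ be $\theta$ with its first $j$ coordinates replaced by those of $s$. For $G$ holomorphic on $\mathcal U_l$, define
$$
\Delta_jG(\theta,s)=\frac{G(\theta^{(j-1)},s)-G(\theta^{(j)},s)}{s_j-\theta_j}.
$$
The singularity is removable. Telescoping, and the Schwarz lemma in the variable $\theta_j$, give
$$
G(\theta,s)=G(s,s)+\sum_{j=1}^n(s_j-\theta_j)\Delta_jG(\theta,s),\qquad \|\Delta_jG\|_l\le\frac8\rho\|G\|_l . \tag{S2}
$$
Division thus causes no loss of domain.

**Step 2: construction.** Let $1_j$ be the $j$th unit multi-index. For $r\ge1$, define
$$
\mathcal D_rG=\sum_{j=1}^n\sum_{|a|=r}\frac{\kappa_{a+1_j}(\theta)}{a!}\,\partial_s^a\Delta_jG .
$$
Set
$$
G_0(\theta,s)=f(\theta),\qquad G_l=\sum_{r=1}^l\mathcal D_rG_{l-r}\quad(1\le l\le L),\qquad g_l(s)=G_l(s,s).
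$$

If $(\theta,s)\in\mathcal U_l$ and $|s'-s|_\infty\le r\rho/(4L)$, then $(\theta,s')\in\mathcal U_{l-r}$. For $|a|=r$ we have $a!\le r^r$, so Cauchy's estimate gives
$$
\|\partial_s^a\Delta_jG_{l-r}\|_l\le(4L/\rho)^r(8/\rho)\|G_{l-r}\|_{l-r}.
$$
By (a), $|\kappa_{a+1_j}|/a!\le(r+1)M_1^{r+1}K^{-r}$. There are at most $n(r+1)^n$ pairs $(j,a)$. Hence, for a constant $C_2=C_2(n,\rho,M_1)$,
$$\|\mathcal D_rG_{l-r}\|_l\le(C_2L/K)^r\|G_{l-r}\|_{l-r}.$$

Choose $\epsilon\le1/(8C_2)$. Since $\sum_{r=1}^l8^{-r}4^{-(l-r)}\le4^{-l}$, induction gives the first bound below. After decreasing $\epsilon$, condition (b) gives the second:
$$
\|G_l\|_l\le4^{-l}\quad(0\le l\le L),\qquad E_\theta(8|S-\theta|_\infty/\rho)^k\le4^{-k}\quad(0\le k\le L+1). \tag{S3}
$$

The sum $\sum_{l\le L}g_l$ is holomorphic and bounded by $4/3$ on $\Theta^{\rho/4}$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to one within distance $\rho/8$ of $\Theta$, and zero beyond distance $3\rho/16$. Mollifying an indicator gives such a $\chi$, with derivative bounds that depend only on $(n,\rho)$. Put
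$$g=\chi\,\operatorname{Re}\sum_{l=0}^Lg_l .$$
Cauchy's estimates give $\|g\|_{\mathcal H}\le C$.

**Step 3: an exact identity.** Fix $\theta\in\Theta$. For every polynomial $P$,
$$
E_\theta\{(S_j-\theta_j)P(S)\}=\sum_{|a|\ge1}\frac{\kappa_{a+1_j}(\theta)}{a!}E_\theta\,\partial^aP(S). \tag{S4}
$$
To see this, compare Taylor coefficients in $\partial_j\varphi=\varphi\,\partial_j\log\varphi$, where $\varphi$ is the moment generating function of $S$.

For a function $F$ of $s$ that is holomorphic near $\theta$, let $F^{[k]}$ be its homogeneous Taylor term of degree $k$ in $s-\theta$. Write $\langle F\rangle_k=E_\theta F^{[k]}(S)$. Take the terms of degree $k$ in (S2), and apply (S4) with $P=(\Delta_jG_l)^{[k-1]}$. This gives
$$
\langle G_l\rangle_k-\langle g_l\rangle_k=\sum_{r=1}^{k-1}\langle\mathcal D_rG_l\rangle_{k-1-r}, \tag{S5}
$$
where the sum is empty for $k\le1$.

For $0\le\nu\le L$, define
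$$\Sigma_\nu=\sum_{l+k=\nu}\langle G_l\rangle_k,\qquad \Sigma_\nu'=\sum_{l+k=\nu}\langle g_l\rangle_k .$$
Then $\Sigma_0=\Sigma_0'=f(\theta)$. For $\nu\ge1$, sum (S5) over $l+k=\nu$ and group the terms by $l'=l+r$. The recursion for $G_{l'}$ gives
$$
\Sigma_\nu-\Sigma_\nu'=\sum_{l'=1}^{\nu-1}\langle G_{l'}\rangle_{\nu-1-l'}=\Sigma_{\nu-1}-f(\theta)1(\nu=1),
$$
where the last equality holds because $G_0$ does not depend on $s$. Summing over $\nu$ yields
$$
\sum_{l+k\le L}\langle g_l\rangle_k=f(\theta)+\Sigma_L. \tag{S6}
$$

**Step 4: the remainders.** Put $y=4|s-\theta|_\infty/\rho$. Both $G_l(\theta,\cdot)$ and $g_l$ are holomorphic and bounded by $4^{-l}$ on $\{y<1\}$. Cauchy's estimate along complex lines through $\theta$ bounds their Taylor terms of degree $k$ by $4^{-l}y^k$ for all $s$. By (S3), $|\Sigma_L|\le(L+1)4^{-L}$.

Moreover, for every real $s$,
$$
\Big|\chi(s)g_l(s)-\sum_{k=0}^{L-l}g_l^{[k]}(s)\Big|\le3\cdot4^{-l}(2y)^{L-l+1}. \tag{S7}
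$$
For $y\le1/2$, we have $\chi(s)=1$, and (S7) follows by summing the Taylor tail. For $y>1/2$, it follows from $|\chi g_l|\le4^{-l}$ and $\sum_{k\le L-l}y^k\le2(2y)^{L-l+1}$.

Take expectations in (S7), use (S3), and sum over $l$. Together with the real part of (S6), this gives
$$|E_\theta g(S)-f(\theta)|\le2(L+1)4^{-L}\le2^{1-L}.\qquad∎$$

**Lemma S4.** Let $q\ge q_0$. There are constants $\Lambda_0,C,c$ such that the following holds on $\mathcal E$. For every valid set $A$ and every regular $f$, some $g$ with $\|g\|_{\mathcal H}\le\Lambda_0/2$ satisfies
$$\sup_{u\in Q}|E\{g(S_A)\mid\xi=u\}-f(u)|\le C\exp(-cK).$$
Also, $E\{|S_A-\sigma_A(\xi)|^2\mid\xi\}\le C/K$.

*Proof.* Given $\xi=u$, the score $S_A$ is a constant plus at most $K$ independent block contributions, each of maximum norm at most $M/K$. Hoeffding's inequality gives condition (b) of Lemma S3 and the variance bound.

Let block $b$ contribute $s_{b,r}$ when its pattern is $r$, which has probability $P_{b,r}(u)$. Up to a linear term, the cumulant generating function of $S_A$ is
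$$
\sum_b\log\Big[1+\sum_rP_{b,r}(u)\{\exp(\lambda^{\rm T}s_{b,r})-1\}\Big].
$$
Take $u\in\Omega$ and complex $\lambda$ with $|\lambda|_\infty\le K/M_1$. The inner sum has modulus at most $2^MM\{\exp(nM/M_1)-1\}$, which is at most $1/2$ for large $M_1$. The displayed function is then holomorphic and bounded by $K$. Cauchy's estimate in $\lambda$ gives $|\kappa_a|\le a!\,K(M_1/K)^{|a|}$ on $\Omega$ for $|a|\ge2$.

By Lemma S1, we may index the conditional laws by $\theta=\sigma_A(u)$. Composing with the map $\iota$ of Lemma S2 gives condition (a). Apply Lemma S3 to $(f\circ\iota)/M$ and multiply the result by $M$. ∎

The last lemma controls all scores at once. Let $X=(x,K^{-1/2}R)$, so that $|X|\le r_0=(J+1)^{1/2}$. Every score equals $WX$ for a matrix $W$ with $\|W\|_{\rm op}\le1$. Following Barron (1993), define
$$
\|f\|_*=\inf\Big\{\int(1+|\omega|)^2\,|\nu|(d\omega): f(y)=\int\exp(\mathrm i\omega^{\rm T}y)\,\nu(d\omega)\text{ for }|y|\le r_0\Big\},
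$$
where $\nu$ ranges over complex measures. This norm dominates the supremum norm. Convolving measures shows that $\|f_1f_2\|_*\le\|f_1\|_*\|f_2\|_*$. Let $\mathbb G_N$ denote $N^{1/2}$ times the sample mean minus the population mean.

**Lemma S5.** (i) For any unit-level variable $V$ with $|V|\le1$,
$$E\sup_{\|f\|_*\le1}|\mathbb G_N\{Vf(X)\}|\le C.$$

(ii) Let $W,W'$ have operator norm at most one, and let $\|\cdot\|_{n+3}$ be the Sobolev norm of order $n+3$. Then
$$
\|g(W\cdot)\|_*\le C\|g\|_{n+3},\qquad \|g(W\cdot)-g(W'\cdot)\|_*\le C\|W-W'\|_{\rm op}\|g\|_{\mathcal H}.
$$

*Proof.* (i) Write $f_\omega(y)=\exp(\mathrm i\omega^{\rm T}y)$. The contraction inequality says that applying 1-Lipschitz maps that vanish at zero at most doubles the expected absolute supremum of a Rademacher sum (Ledoux and Talagrand, 1991, Theorem 4.12). Apply it, after symmetrization, to $V(\cos(\cdot)-1)$ and $V\sin(\cdot)$. This gives
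$$
E\sup_{|\omega|\le2^j}|\mathbb G_N(Vf_\omega)|\le1+8r_02^j .
$$
The supremum in (i) is at most
$$\sup_\omega\frac{|\mathbb G_N(Vf_\omega)|}{(1+|\omega|)^2}\le\sum_{j\ge0}4^{1-j}\sup_{|\omega|\le2^j}|\mathbb G_N(Vf_\omega)|,$$
whose expectation is bounded.

(ii) By Fourier inversion, $g(W\cdot)=\int\tilde g(\lambda)f_{W^{\rm T}\lambda}\,d\lambda$. The Cauchy–Schwarz inequality gives
$$\int(1+|\lambda|)^2|\tilde g|\le C\|g\|_{n+3},\qquad \int(1+|\lambda|)^4|\tilde g|\le C\|g\|_{\mathcal H}.$$
The first bound in (ii) follows.

For the second, we claim that $\|f_\omega-1\|_*\le C(|\omega|+|\omega|^2)$. This is immediate for $|\omega|\ge1$. For $0<|\omega|<1$, let $\chi_0$ be a smooth cutoff equal to one on $[-r_0,r_0]$. The function $s\mapsto\chi_0(s)\{\exp(\mathrm i|\omega|s)-1\}$ has $C^4$ norm $O(|\omega|)$. Its Fourier representation, evaluated at $s=\omega^{\rm T}y/|\omega|$, proves the claim.

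Submultiplicativity now gives $\|f_{W^{\rm T}\lambda}-f_{W'^{\rm T}\lambda}\|_*\le C\|W-W'\|_{\rm op}(1+|\lambda|)^4$. Integrate against $|\tilde g|$. ∎

## S2. Proofs of Theorems 1 and 2

### S2.1. Proof of Theorem 1

**Reduction to valid pairs.** For any number $a$, possibly random, step (iii) of Algorithm 1 ensures
$$
|\hat\tau-a|\le2\max_{(A,B)\text{ valid}}|\hat\tau(A,B)-a|. \tag{S8}
$$
Indeed, call the maximum $\epsilon$. The interval for the candidate $I$ has length at most $2\epsilon$, and hence so does the interval for the selected candidate $\hat I$. Removing $I\cup\hat I$ from both halves gives a valid pair disjoint from $\hat I$. Its estimate is within $\epsilon$ of both $\hat\tau$ and $a$. The same inequality holds for $\hat v$.

**Sampling error.** Let $\hat\Psi_z(g,h)$ and $\Psi_z(g,h)$ be the sample and population means of $\psi_z(g,h)$. Let $\delta_N$ be the supremum of $|\hat\Psi_z-\Psi_z|$ over $z$, over $g,h\in\mathcal F$, and over all choices of the two scores of the form $WX$ with $\|W\|_{\rm op}\le1$. Since
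$$\psi_z=h+T_zYg-T_zgh, \tag{S9}$$
Lemma S5 and submultiplicativity give $E\delta_N\le CN^{-1/2}$.

**Bias.** Work on $\mathcal E$ and fix a valid pair. Put $\bar h=E\{h(S_A)\mid\xi\}$ and $\bar g=E\{g(S_B)\mid\xi\}$. Randomization and Assumption 1 give $E(\psi_z\mid\xi)=\bar h+p_z\bar g(m_z-\bar h)$. Hence
$$
\Psi_z(g,h)-\mu_z=E\{(p_z\bar g-1)(m_z-\bar h)\}. \tag{S10}
$$

Lemma S4 supplies $g^*$ and $h^*$, of norm at most $\Lambda/2$, whose conditional means are uniformly within $C\exp(-cK)$ of $1/p_z$ and $m_z$. Functions in $\mathcal F$ are uniformly bounded. So for all $g,h\in\mathcal F$,
$$
|\Psi_z(g^*,h)-\mu_z|+|\Psi_z(g,h^*)-\mu_z|\le C\exp(-cK). \tag{S11}
$$
The saddle point property gives
$$
\hat\Psi_z(g^*,\hat h_z)\le\hat\mu_z(A,B)\le\hat\Psi_z(\hat g_z,h^*). \tag{S12}
$$
Therefore $|\hat\mu_z(A,B)-\mu_z|\le\delta_N+C\exp(-cK)$, simultaneously for all valid pairs. Apply (S8) with $a=\tau$.

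Finally, $\hat\tau$ is always bounded by a constant, and $\mathbb P(\mathcal E^c)\le1/(Nc_0^2)$ by (S1). This proves the theorem. ∎

### S2.2. Proof of Theorem 2

Now $\exp(-cK)\le1/N$. Work on the event that $\delta_N$ and $\|\hat\Gamma-\Gamma\|_F$ are both at most $N^{-1/4}$. Its probability tends to one, and it is contained in $\mathcal E$ for large $N$. Fix $z$ and suppress it, so that $\phi$ stands for $\phi_{iz}$ in the first two steps. All bounds below are uniform over valid pairs.

**The saddle point is consistent.** Let $\|g\|_{\mathcal H}\le\Lambda/2$. Then $g^*\pm g\in\mathcal F$, so $\hat\Psi(g^*\pm g,\hat h)\le\hat\mu(A,B)$. Thus $\Psi(g^*\pm g,\hat h)\le\mu+CN^{-1/4}$. Subtract $\Psi(g^*,\hat h)$, use (S10) and (S11), and rescale. This gives the first inequality below, and the same argument with $h^*\pm h$ gives the second. For all $g,h\in\mathcal H$,
$$
|E\{p\bar g(m-\bar{\hat h})\}|\le CN^{-1/4}\|g\|_{\mathcal H},\qquad |E\{(p\bar{\hat g}-1)\bar h\}|\le CN^{-1/4}\|h\|_{\mathcal H}. \tag{S13}
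$$

Functions in $\mathcal F$ are uniformly Lipschitz. By Lemma S4, replacing a score by its conditional mean changes such a function by $O(K^{-1/2})$ in $L^2$.

The function $f=m-\hat h\circ\sigma_A$ is bounded and Lipschitz on $Q$. By Lemma S1 and Lipschitz extension, $f=F\circ\sigma_B$ for a bounded Lipschitz $F$ on $\mathbb R^n$. Mollify $F$ at scale $b\le1$, and multiply by a fixed smooth cutoff equal to one on $[-1,1]^n$. The resulting $g_b$ is bounded and Lipschitz uniformly in $b$, and
$$\|g_b\|_{\mathcal H}\le Cb^{-(n+4)},\qquad \|\bar g_b-f\|_2\le C(b+K^{-1/2}).$$
Insert $g_b$ in (S13) and use $p\ge1/M$:
$$
\|f\|_2^2\le C\{N^{-1/4}b^{-(n+4)}+b+K^{-1/2}\}.
$$
With $b=N^{-1/(4n+20)}$, the right side tends to zero.

The second inequality in (S13) treats $f=p\,(\hat g\circ\sigma_B)-1$ in the same way, with $A$ and $B$ exchanged. The functions $g^*$ and $h^*$ are within $O(K^{-1/2})$ of their conditional means in $L^2$. Hence there is a deterministic $\gamma_N\to0$ such that
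$$
\|g(S_B)-1/p(\xi)\|_2+\|h(S_A)-m(\xi)\|_2\le\gamma_N\qquad(g\in\{\hat g,g^*\},\ h\in\{\hat h,h^*\}). \tag{S14}
$$

**The empirical process is equicontinuous.** For $A\subset H_j$ omitting at most $2t$ indices, $\hat\Gamma_A$ and $\hat\Gamma_{H_j}$ differ in at most $2tK$ entries. So each row of $W_A$ is within
$$\eta_N=(2t/K)^{1/2}+N^{-1/4}\to0$$
of the ellipsoid $\{\Gamma_{H_j}y:|y|\le1\}$, where $\Gamma_{H_j}=E(\hat\Gamma_{H_j})$. This matrix has trace at most one. For every $l$, the ellipsoid is therefore within $1/l$ of a unit ball of dimension at most $l$.

Let $\mathcal C_N$ be the deterministic class of functions $g(x,K^{-1/2}WR)$ of $X$, where $g\in\mathcal F$, $\|W\|_{\rm op}\le1$, and each row of $W$ is within $\eta_N$ of one of the two ellipsoids. Multiplying $g$ by a fixed smooth cutoff equal to one on the ball of radius $r_0$ does not change these functions. After that multiplication, $\mathcal F$ is totally bounded in $\|\cdot\|_{n+3}$, by Rellich's theorem.

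Lemma S5(ii) now gives the following. For every $\epsilon>0$ and all large $N$, the class $\mathcal C_N$ can be partitioned into at most $n_\epsilon$ sets of $\|\cdot\|_*$-diameter at most $\epsilon$, where $n_\epsilon$ does not depend on $N$.

Let $\mathcal P_N$ be the set of pairs in $\mathcal C_N^2$ that satisfy the bound in (S14). Choose one representative of $\mathcal P_N$ in each product cell that meets it. Each representative has $E|\mathbb G_N\{\psi(g,h)-\phi\}|\le C\gamma_N$. By (S9) and Lemma S5(i), the largest change in $\mathbb G_N\psi$ within cells has expectation at most $C\epsilon$. Thus
$$
E\sup_{(g,h)\in\mathcal P_N}|\mathbb G_N\{\psi(g,h)-\phi\}|\le Cn_\epsilon^2\gamma_N+C\epsilon .
$$
Let $N\to\infty$ and then $\epsilon\to0$. The supremum is $o_{\mathbb P}(1)$.

**Conclusion.** By (S14), both $(g^*,\hat h)$ and $(\hat g,h^*)$ belong to $\mathcal P_N$. By (S11), both ends of (S12) then equal $N^{-1}\sum_i\phi_{iz}+o_{\mathbb P}(N^{-1/2})$. Apply (S8) with $a=N^{-1}\sum_i\phi_i$ to obtain the expansion of $\hat\tau$.

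The function $\psi_1(\hat g_1,\hat h_1)-\psi_0(\hat g_0,\hat h_0)$ and its square are finite sums of terms $Vf(X)$, with fixed bounded $V$ and bounded $\|f\|_*$. By Lemma S5(i), its empirical and population variances differ by $o_{\mathbb P}(1)$. By (S14), its population variance is $v^*+o(1)$. Inequality (S8) for $\hat v$ gives $\hat v=v^*+o_{\mathbb P}(1)$.

The $\phi_i$ are uniformly bounded with mean $\tau$, so the Lindeberg central limit theorem and Slutsky's theorem complete the proof. ∎

## S3. Proofs of the negative results

We use Le Cam's two-point bound. If two distributions have effects that differ by $\Delta$, and their samples are at total variation distance $\mathrm{TV}$, then every estimator has mean absolute error at least $\Delta(1-\mathrm{TV})/2$ under one of them. By Pinsker's inequality, $\mathrm{TV}\le(N\chi^2/2)^{1/2}$, where $\chi^2$ is the chi-squared divergence for one unit.

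### S3.1. Proof of Proposition 1

We have $E(Y\mid R,Z=1,R^Y=1)=E(\alpha^2\mid R)/E(\alpha\mid R)$, and the control arm contributes no bias. Hence
$$
\tau_{\rm mar}-\tau=E\left\{\frac{\operatorname{var}(\alpha\mid R)}{E(\alpha\mid R)}\right\}\ge\frac43E\{\operatorname{var}(\alpha\mid R)\}.
$$
The last expectation is the Bayes risk for $\alpha$ under the uniform prior. That prior's density is at least half the density $4\cos^2\{2\pi(\alpha-1/2)\}$ on $[1/4,3/4]$, whose Fisher information is $16\pi^2$. The Fisher information in $R$ is at most $16K/3$.

The van Trees inequality bounds the Bayes risk under the second prior from below by the reciprocal of the sum of these two quantities (Gill and Levit, 1995). Therefore
$$\tau_{\rm mar}-\tau\ge\frac23\Big(\frac{16K}3+16\pi^2\Big)^{-1}\ge\frac1{8K+240}.\qquad∎$$

### S3.2. Proof of Theorem 3

(i) In Example 1, take $p_1=\alpha$ and $m_1=1/(4\alpha)$. Assumption 2 holds. Given $\alpha$, every cell probability of $(Z,R,R^Y,R^YY)$ is a polynomial in $\alpha$ of degree at most $K+1$.

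Put $l=K+2$ and $\alpha_j=1/4+j/(2l)$ for $j=0,\dots,l$. Consider two laws of $\alpha$. The first puts mass $2^{1-l}\binom lj$ on $\alpha_j$ for even $j$, and the second does so for odd $j$. An $l$th finite difference annihilates polynomials of degree below $l$, so the two laws give the same observed-data distribution. Their effects differ by
$$
\frac{2^{1-l}}4\sum_{j=0}^l\binom lj\frac{(-1)^j}{\alpha_j}
=\frac{2^{1-l}}4\cdot\frac{l!\,(2l)^{-l}}{\prod_{j=0}^l\alpha_j}\ge\frac{11^{-l}}2,
$$
where we used $l!\ge l^l\exp(-l)$, $\alpha_j\le1$ and $4\exp(1)<11$. This gives a lower bound of order $11^{-K}$.

For the other term, take $p_1=1/2$ and compare the constant functions $m_1=1/2$ and $m_1=1/2+N^{-1/2}/4$. Then $\chi^2\le1/(4N)$, which gives a lower bound of order $N^{-1/2}$. The larger of the two bounds is at least their average.

(ii) Let $\alpha$ and $\alpha'$ be independent and uniform on $[1/4,3/4]$. In each half, let $K/4$ indicators be Bernoulli$(\alpha)$ and the other $K/4$ be Bernoulli$(\alpha')$, all independent given $(\alpha,\alpha')$. In the control arm, let the outcome and its response indicator be independent fair coins.

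In the first distribution, the trait is $\xi=2\alpha-1/2$ and $p_1=m_1=\alpha$. The $\alpha'$-indicators are the invalid ones, and $\tau=0$. In the treated arm, $\mathbb P(R^Y=1)=1/2$ and $\mathbb P(R^Y=1,Y=1)=E(\alpha^2)=13/48$.

In the second distribution, the trait is $\xi=2\alpha'-1/2$. Independently of it and of each other, draw $Y(1)$ from Bernoulli$(13/24)$ and the treated-arm response indicator $R^Y(1)$ from Bernoulli$(1/2)$. The pair $\{R^Y(1),R^Y(1)Y(1)\}$ has the same law as before. Draw $\alpha$ from its conditional law given this pair under the first distribution, and declare the $\alpha$-indicators invalid.

Both distributions satisfy randomization and Assumptions 1 and 2, and their observed-data laws agree. The second has $\tau=13/24-1/2=1/24$. ∎

### S3.3. Proof of Proposition 2

Let $s=(NK)^{-1/4}/4$, and let $\alpha=1/2\pm s$ with equal probabilities. Take $p_1=1/2$ in the first distribution and $p_1=\alpha$ in the second. In both, choose $m_1$ so that $p_1m_1=1/4$ at $\alpha=1/2+s$ and $m_1=0$ at $\alpha=1/2-s$. The effects differ by
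$$\frac14-\frac1{4+8s}\ge \frac s3 .$$

Let $P_\pm$ be the probability mass function of $R$ given $\alpha=1/2\pm s$. The two observed-data laws differ only in the treated-arm cells $\{R^Y=0\}$ and $\{R^Y=1,Y=0\}$. Given $Z=1$, the differences there are $\mp s(P_+-P_-)/2$. Under the first distribution, these cells have mass at least $(P_++P_-)/4$ and $(P_++P_-)/8$, respectively. Summing over the values of $R$,
$$
\chi^2\le3s^2\sum\frac{(P_+-P_-)^2}{P_++P_-}\le6s^2\sum(P_+^{1/2}-P_-^{1/2})^2=12s^2\{1-(1-4s^2)^{K/2}\}\le24Ks^4 .
$$
Thus $N\chi^2\le3/32$ and $\mathrm{TV}\le1/4$. Le Cam's bound gives a risk of at least $s/8=(NK)^{-1/4}/32$. ∎
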